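# Fast high-resolution path integration requires commuting flows and plane-wave tuning in bounded-gain networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic neural codes allow small recurrent networks to represent position finely, and have been proposed as a substrate for integrating arbitrary vector fields on arbitrary manifolds. We ask whether periodicity is necessary, and whether fine resolution is available on every manifold. We consider networks that carry out movements of fixed size in a fixed number of time steps, with small mean-square error, and that separate resolved positions by a squared distance proportional to the size of the code. The manifold is compact and without boundary, and the fields are any smooth family that connects all of its points. If the fields commute, the manifold is a torus and $O(\log R)$ neurons achieve resolution $R$. If any two fail to commute anywhere, networks of bounded synaptic gain have bounded resolution, however many neurons they contain. Linear networks then need $\Omega(R)$ neurons, which is sharp on the sphere, and dense softmax networks with moderate weights and currents reach at most quasi-polynomial resolution. We also determine the form of the tuning curves. In a bounded-gain integrator they are, locally and up to a small mean-square error, sums of boundedly many plane waves with slowly varying amplitudes.

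## I. Introduction

A network that tracks a continuous variable must distinguish nearby values, keep them apart in the presence of noise, and update them as the animal moves. Cotteret et al. (2025) argued that the first two demands conflict when each neuron has a single receptive field, and that periodic fields ease the conflict by lengthening the path traced in neural state space. They also showed how to program vector fields onto planes, spheres and other manifolds. Their work suggests two general principles: that high resolution requires grid-cell-like codes, and that such codes bring high resolution to any computation expressible as a controlled flow.

Path length alone establishes neither principle. Irregularly scattered fields lengthen the path just as periodic ones do. The flow construction, in turn, linearises the code, so its derivation applies to steps shorter than the resolution length. An animal does not slow down when its representation improves, and so we ask what is possible as resolution grows at fixed speed.

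On flat space, grid codes have a range exponential in the number of neurons (Fiete et al., 2008; Sreenivasan & Fiete, 2011). Arguments for their necessity have relied on particular update rules. Issa and Zhang (2012) derived commutation conditions for exact integration, and Gao et al. (2021) described integrators by group representations. Closest to the present work, Dorrell et al. (2023) showed that exact updating by a movement-dependent matrix confines a code to few Fourier modes; see Dorrell and Whittington (2026) for a review. More recently, Kunin et al. (2026) constructed exact integrators for finite groups, and He and Wu (2026) derived cyclic memories from the assumption that moves commute. These theories assume or derive an exact symmetry, whereas freely programmed vector fields generally do not generate a finite-dimensional group.

Here we treat approximate integration of arbitrary smooth controllable fields on closed manifolds, by three classes of network that include nonlinear and noisy ones. When movements of fixed size must be completed in a fixed number of steps, the first principle holds for bounded-gain networks, in the sense that fine tuning must consist of plane waves. The second fails in all three classes: exponential resolution is available exactly for translations of a torus.

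The proof starts from a low-rank property of shallow networks, in the spirit of lower bounds for threshold circuits (Hajnal et al., 1993). Its main step shows that a function with a nearly low-dimensional orbit must be smooth along commutators. This step is inspired by the continuity theorem of van der Waerden (1933) and by quasirandomness of groups (Gowers, 2008), but needs no finite-dimensional group.

## II. Results

### Integrators and their resolution

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, of dimension $D\ge1$ and with its volume measure normalised to 1. Let $X_1,\dots,X_k$ be smooth vector fields. A *move* is a flow $e^{sX_j}$ with $|s|\le1$. A *route* $w$ is a finite sequence of moves, and $g_w$ is the resulting map of $\mathcal M$. We assume throughout that the system is *controllable*: any two points are joined by a route.

At position $p$, a network of $N$ neurons is in a state $\mathbf z(p)$, each coordinate having mean square at most 1 over $\mathcal M$. The first $n$ coordinates form the *code* $\mathbf x(p)$, and the rest are hidden. The network receives a route as input, in any encoding, and runs for $T$ steps. It *integrates* $w$ with error $\varepsilon\in(0,1]$ if its code neurons end in a state $\mathbf x'$ with

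$$\mathbb E\,|\mathbf x'-\mathbf x(g_wp)|^2\le\varepsilon^2n. \tag{1}$$

The average is over uniform $p$ and any noise. All functions are assumed measurable.

The code has *resolution* $R$ with *separation* $\delta$ if

$$|\mathbf x(p)-\mathbf x(q)|^2\ge\delta n\qquad\text{whenever }\operatorname{dist}(p,q)\ge1/R. \tag{2}$$

For binary neurons, (2) says that resolved positions remain distinguishable after a fixed fraction of the code is corrupted.

### Three classes of network

Fix an integer $G\ge2$. To each class we attach a number $r$, which Lemma 1 identifies as an effective rank.

**Linear networks.** The update is $\mathbf z_{t+1}=\mathbf W_t\mathbf z_t+\mathbf b_t$, where $\mathbf W_t$ and $\mathbf b_t$ depend arbitrarily on the input. Here $r=N+1$.

**Bounded-gain networks.** Activities lie in $[-1,1]$. The currents are $\mathbf h_t=\mathbf W(\mathbf a_t\circ\mathbf z_t)$, where $\sum_j|W_{ij}|\le G$ for every $i$, and $\mathbf a_t\in[-1,1]^N$ is an input-dependent mask applied element-wise. Neurons form blocks of size at most $G$. Each block converts its currents to activities by a map $\sigma$, which may depend on the block, the step and the input. These maps may be random, independently across steps, and satisfy

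$$\mathbb E\,|\sigma(h)-\sigma(h')|_\infty\le G\,|h-h'|_\infty .$$

This class includes saturating rate neurons. It also includes block winner-take-all neurons with bit errors, provided their currents receive independent noise of bounded density. Here $r$ depends on $G$, $T$ and $\varepsilon$, but *not on $N$*.

**Dense networks.** Here $N\ge3$, activities lie in $[0,1]$, and $\mathbf h_t=\mathbf W_t\mathbf z_t+\mathbf b_t$. The weights and biases depend arbitrarily on the input and have size at most $N^G$. Each block, of size at most $G$, either outputs the softmax of its currents or independently samples one winner from it. The currents are moderate: with $K_0=(\log N)^G$,

$$\mathbb P(|h_{t,i}|>y)\le e^{-y^2/K_0^2}\qquad(y\ge K_0)$$

for every starting position, input, step and neuron. Here $r=\exp((\log N)^A)$, with $A$ depending on $G$, $T$ and $\varepsilon$.

Unless stated otherwise, the constants $c$, $C$ and $k_0$ depend only on the manifold and its fields. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

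### Only tori support exponential resolution

**Theorem 1.** *Every controllable system has constants $k_0$ and $c>0$ for which the following hold.*

*(a) Suppose that two of the fields fail to commute at some point. Let a network from one of the three classes integrate all routes of at most $k_0$ moves with error $\varepsilon$. If its code has resolution $R$ with separation $\delta\ge\varepsilon^2/c$, then*

$$R\le C_\varepsilon\,r .$$

*(b) Suppose that the fields commute. Then $\mathcal M$ is a torus on which they act by translations. For every $R\ge2$, each class contains a network of $O(\log R)$ neurons that has resolution $R$ and takes one step per move. The linear and bounded-gain networks are exact, with $\delta=1/2$. For the dense networks, $\varepsilon^2/\delta$ can be made arbitrarily small on routes of at most $k_0$ moves, with $\delta$ independent of $R$.*

*(c) For the unit sphere with its three rotation fields, an exact linear network achieves resolution $R\ge2$ with $\delta=2/5$ and $N=O(R)$.*

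For linear networks, at fixed separation and small error, a system thus needs either at most logarithmically many neurons in $R$ or at least linearly many. For bounded-gain networks with non-commuting fields, no number of neurons raises the resolution beyond a constant.

For exact linear updates on the sphere, (a) follows from the classical dimensions of the representations of $SO(3)$. Theorem 1 removes the need for exactness, linearity and symmetry. In particular, it applies to every controllable choice of fields on every closed manifold other than a torus.

### A trade-off between speed and resolution

Non-commuting movements of size $v$ fail to close a loop by about $v^2$. The next result bounds the number of resolution lengths in this gap.

**Theorem 2.** *Suppose that the brackets $[X_i,X_j]$ span the tangent space at some point. In Theorem 1(a), require (1) only for routes of two moves, each of duration at most $v\le1$. Then*

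$$v^2R\le C_\varepsilon\,r .$$

The hypothesis holds for rotations of the sphere. It also holds on a two-dimensional torus if the two translations are supplemented by one field that is a rotation near some point. With $G$, $T$ and $\varepsilon$ fixed, a bounded-gain network for either task must slow down at least as $R^{-1/2}$.

### Fine tuning consists of plane waves

Some coordinates change by an amount determined by the input alone, wherever the movement starts. We call these *flat coordinates*. Lemma 2 provides local coordinates $(f,u)\in\mathbb R^d\times\mathbb R^\ell$, with $d+\ell=D$, in which $f$ is flat and the $u$-directions are generated by commutators.

On a torus with translations, every coordinate is flat. On the sphere with rotations, none is. For an animal in a periodic arena that turns and walks forwards, heading is flat but position is not.

**Theorem 3.** *The manifold has a finite cover by coordinate patches $Q$, depending only on the system, with the following property. Let a network from one of the three classes integrate all routes of at most $k_0$ moves with error $\varepsilon$. Then on each patch there are functions*

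$$y_i(p)=\sum_{j=1}^{J}c_{ij}(p)\,e^{\mathrm i\,\mathbf k_{ij}\cdot f(p)}\qquad\text{with}\qquad \frac1n\sum_{i=1}^n\|x_i-y_i\|_{L^2(Q)}^2\le C\varepsilon^2 .$$

*Here $J\le C_\varepsilon r^d$, and the amplitudes $c_{ij}$ and their Lipschitz constants are at most $C_\varepsilon r^{1+\ell/2}$.*

In a bounded-gain network, the number of waves and the complexity of their envelopes are bounded independently of $N$ and $R$. Only the wave vectors can grow. On a torus, the envelopes can be dispensed with.

**Theorem 4.** *In Theorem 3, let the fields be translations of the flat torus $\mathbb R^D/\mathbb Z^D$. Each tuning curve can then be approximated by at most $2r$ Fourier modes, with squared error at most $8\varepsilon^2$ on average over the code neurons.*

*Suppose also that the code has resolution $R\ge2$ with separation $\delta\ge128\varepsilon^2$. Then at least $\delta n/16$ neurons have a Fourier coefficient with*

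$$|\hat x_i(\mathbf k)|^2\ge\frac{\delta}{32r},\qquad |\mathbf k|\ge\frac{\sqrt\delta}{4\pi}R .$$

For bounded-gain networks, a fixed fraction of the code neurons must therefore place a fixed amount of power in a single fine plane wave. Irregular multi-field codes, whose power spreads over ever more modes as $R$ grows, are excluded.

## III. Discussion

### Why periodic tuning is needed

A long path in state space explains why a high-resolution neuron should have many fields. Theorems 3 and 4 explain why those fields should be regularly arranged. With bounded gain and time, a neuron's future activity is nearly determined by the input and the present activity of a few other neurons. All translates of its tuning curve must then lie near one low-dimensional space. The conclusion is a sum of few plane waves, and does not select a hexagonal lattice.

### Programmable manifolds

In these network classes, freely chosen flows cannot combine fixed speed with the exponential resolution of grid codes. The obstruction already appears in planar navigation. If a continuous heading is part of the integrated state and the inputs are egocentric, Theorem 3 confines fine tuning to heading. If the input is allocentric displacement, position becomes flat. This suggests a reason to convert between the two frames outside the loop that integrates position.

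### Limits of the results

The theorems do not constrain memory without movement, or integration at one resolution length per step. They do not cover manifolds with boundary, or dense networks with hard thresholds such as the one simulated by Cotteret et al. (2025).

The bound on time matters. For bounded-gain networks the proof gives $\log r\le(G/\varepsilon)^{O(T^2)}$, so non-commuting fields are shown to need only $T=\Omega(\sqrt{\log\log R})$. The optimal dependence on $T$ remains open.

## IV. Methods

Norms and inner products of functions are those of complex $L^2$.

### Networks have low rank

**Lemma 1.** *Let $\nu$ be a probability distribution on routes that satisfy (1). For each code neuron there are a subspace $V_i\subset L^2(\mathcal M)$ of dimension at most $r$ and a number $e_i\ge\varepsilon$ such that*

$$\mathbb E_{w\sim\nu}\operatorname{dist}(x_i\circ g_w,V_i)^2\le e_i^2,\qquad \frac1n\sum_ie_i^2\le4\varepsilon^2 .$$

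*Proof.* Let $\varepsilon_i^2$ be the mean squared error of neuron $i$ under $\nu$, and put $e_i=\varepsilon_i+\varepsilon$. The second inequality follows from (1). By Jensen's inequality, it suffices to show that the noise-averaged output, as a function of $p$, is within $\varepsilon$ of $V_i$ in root mean square over $w$.

For a linear network, take the span of $1,z_1,\dots,z_N$. Dense networks are treated in Section S1.

For a bounded-gain network, we prove the following by induction on $t$. For each $\eta>0$, every activity $z_{t,i}$ is within $\eta$, in mean absolute value, of a $[-1,1]$-valued variable that depends only on

- the route,
- the noise used so far, and
- the cell containing $p$ in some fixed partition of $\mathcal M$ into at most $q(t,\eta)$ cells.

The mean is over $w$, $p$ and the noise. The partition may depend on $i$. For $t=0$, round $z_i(p)$ to $\lceil2/\eta\rceil$ levels.

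For the inductive step we use Maurey's sampling argument (Pisier, 1981). To estimate the current of neuron $i$, sample $m$ presynaptic indices independently, with probabilities proportional to $|W_{ij}|$. Average the values $\operatorname{sign}(W_{ij})\,a_{t,j}z_{t,j}$ over the sample, and multiply by $\sum_j|W_{ij}|$. This estimate is unbiased, with variance at most $G^2/m$. Some fixed sample therefore has mean absolute error at most $G/\sqrt m$.

Replacing each sampled activity by its approximation of accuracy $\eta'$ adds at most $G\eta'$. Do this for every neuron in the block and apply $\sigma$. The mean error in the new activities is at most $G^3(m^{-1/2}+\eta')$. Take $\eta'=\eta/(2G^3)$ and $m=\lceil\eta'^{-2}\rceil$. The common refinement of the partitions involved has at most $q(t,\eta')^{Gm}$ cells, which completes the induction.

Finally, take $t=T$ and $\eta=\varepsilon^2/2$, and let $V_i$ consist of the functions constant on the cells. The squared error is at most twice the absolute error, and averaging over the noise does not increase it. ∎

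### Flat coordinates

Let $\mathcal Y$ be the set of all push-forwards $(g_w)_*X_j$, and define

$$\mathcal D_p=\operatorname{span}\{[Y,Y'](p):Y,Y'\in\mathcal Y\}.$$

The orbit theorem (Sussmann, 1973) states that the points reachable from a given point form a connected immersed submanifold, whose tangent spaces are spanned by $\mathcal Y$. By controllability, $\mathcal Y$ spans every tangent space of $\mathcal M$.

**Lemma 2.** *The spaces $\mathcal D_p$ have a constant dimension $\ell$. With $d=D-\ell$, there is a smooth closed $\mathbb R^d$-valued one-form $\alpha$ with kernel $\mathcal D$, such that $\alpha(Y)$ is constant for every $Y\in\mathcal Y$. After relabelling, $\alpha(X_1),\dots,\alpha(X_d)$ is the standard basis.*

*Proof.* Each $g_w$ preserves $\mathcal Y$, and hence $\mathcal D$. Controllability then gives constant dimension. The identity

$$\frac{\mathrm d}{\mathrm dt}(e^{tX_j})_*Y=-[X_j,(e^{tX_j})_*Y]\in\mathcal D$$

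shows that $(g_w)_*X_j\equiv X_j$ modulo $\mathcal D$.

Consequently the map $a\mapsto\sum_ja_jX_j(p)$, from $\mathbb R^k$ to $T_p\mathcal M/\mathcal D_p$, is onto. The derivative of $g_w$ carries this map at $p$ to the same map at $g_wp$, so its kernel does not depend on $p$.

We can thus choose $X_1,\dots,X_d$ to be a basis modulo $\mathcal D$ at every point. Every $Y\in\mathcal Y$ has constant coefficients in this basis. Let $\alpha$ return the coefficients of a tangent vector. Then $\mathrm d\alpha(Y,Y')=-\alpha([Y,Y'])=0$ on the spanning family $\mathcal Y$, so $\alpha$ is closed. ∎

Locally $\alpha=\mathrm df$, which defines the flat coordinates. If two fields fail to commute, then $\ell\ge1$. If all commute, $\mathbb R^k$ acts transitively on $\mathcal M$. The manifold is then a compact quotient of $\mathbb R^k$ by a closed subgroup, which is a torus.

By compactness, there is a finite family $\mathcal Y_0\subset\mathcal Y$, containing the $X_j$, whose brackets span $\mathcal D$ everywhere. The flow of $(g_w)_*X_j$ is $g_w\circ e^{sX_j}\circ g_w^{-1}$. We can therefore choose $k_0$ so that $e^{tY'}\circ e^{sY}$ is a route of at most $k_0$ moves whenever $Y,Y'\in\mathcal Y_0$ and $|s|,|t|\le1$. In the commuting case, enlarge $k_0$ so that every translation is such a route.

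For Theorem 2, take $\mathcal Y_0=\{X_1,\dots,X_k\}$ instead. In all other cases put $v=1$.

### A filter that reproduces the code

Fix a smooth function $\psi$ supported in $(-1,1)$, with $\psi(0)=1/(2\pi)$ and

$$\omega(y):=\int\psi(s)e^{\mathrm isy}\,\mathrm ds\ge0 .$$

A rescaled autocorrelation of a bump function will do. Poisson summation gives $\sum_{b\in\mathbb Z}\omega(y-b)=1$.

**Lemma 3.** *Let $A_s$ be a strongly continuous unitary group, let $V$ be a subspace of dimension at most $r$, and let $\rho>0$. There is a set $\Lambda$ of at most $Cr\varepsilon^{-3}$ integers such that the operator*

$$F=\int m(s)A_s\,\mathrm ds,\qquad m(s)=\frac1\rho\,\psi\Big(\frac s\rho\Big)\sum_{b\in\Lambda}e^{-\mathrm ibs/\rho}, \tag{3}$$

*satisfies $0\le F\le1$. Moreover, for every $y$ with $\|y\|\le1$,*

$$\|y-Fy\|\le\mathbb E_s\operatorname{dist}(A_sy,V)+C\varepsilon,$$

*where $s$ is uniform on $[-\rho,\rho]$.*

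*Proof.* Write $A_s=\int e^{\mathrm is\theta}\,\mathrm dE(\theta)$, and let $P_b$ be the spectral projection onto the band $b\le\rho\theta<b+1$. For an orthonormal basis $(v_a)$ of $V$, put $\mu_b=\sum_a\|P_bv_a\|^2$. These numbers sum to at most $r$. Call a band *heavy* if $\mu_b\ge\varepsilon^2$. There are at most $r/\varepsilon^2$ heavy bands.

Let $h$ be the projection of $y$ onto the remaining bands. The function $\phi_b(s)=\langle A_sP_bh,P_bv_a\rangle$ has its frequencies in band $b$, and $|\phi_b|\le\|P_bh\|\,\|P_bv_a\|$.

The weight $\kappa(s)=8\sin^2(s/2)/s^2$ is at least 1 on $[-1,1]$, and its Fourier transform is supported in $[-1,1]$. Thus $\phi_b$ and $\phi_{b'}$ are orthogonal with respect to $\kappa(s/\rho)\,\mathrm ds$ when $|b-b'|\ge2$. Hence

$$\mathbb E_s|\langle A_sh,v_a\rangle|^2\le C\sum_b\|P_bh\|^2\|P_bv_a\|^2 .$$

Summing over $a$ gives $\mathbb E_s\|P_VA_sh\|^2\le C\varepsilon^2\|h\|^2$, where $P_V$ projects onto $V$. On the other hand,

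$$\|h\|^2=\langle A_sy,A_sh\rangle\le\operatorname{dist}(A_sy,V)\,\|h\|+\|P_VA_sh\| .$$

Averaging over $s$ yields $\|h\|\le\mathbb E_s\operatorname{dist}(A_sy,V)+C\varepsilon$.

Let $\Lambda$ consist of the integers within $C/\varepsilon$ of a heavy band. The operator $F$ has spectral multiplier $\sum_{b\in\Lambda}\omega(\rho\theta-b)\in[0,1]$. Since $\omega$ decays rapidly, this multiplier is at least $1-\varepsilon$ on the heavy bands. Therefore $\|y-Fy\|\le\|h\|+\varepsilon$. ∎

The filter depends on $V$ but not on $y$. Orthogonality of the exponentials in (3) also gives

$$\int|m(s)|^2\,\mathrm ds\le Cr\varepsilon^{-3}\rho^{-1}. \tag{4}$$

### Commutators remove fine structure

For a diffeomorphism $g$ with Jacobian $\mathcal J_g$, the operator $U(g)h=\mathcal J_g^{1/2}\,h\circ g$ is unitary. Given $Y,Y'\in\mathcal Y_0$, write $A_s=U(e^{sY})$ and $B_t=U(e^{tY'})$.

Put $\rho=\rho_0\varepsilon v$, where $\rho_0$ is a small constant depending only on the system. Apply Lemma 1 to the route $e^{tY'}\circ e^{sY}$, with $(Y,Y')$ uniform in $\mathcal Y_0^2$ and $s,t$ independent and uniform on $[-\rho,\rho]$. The Jacobians are $1+O(\rho)$ and there are finitely many pairs, so every pair satisfies

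$$\mathbb E_{s,t}\operatorname{dist}(A_sB_tx_i,V_i)\le Ce_i . \tag{5}$$

**Lemma 4.** *Suppose that the brackets of $\mathcal Y_0$ span $\mathcal D$ at $p_0$. There are coordinates $(f,u)$ near $p_0$ and a smooth cutoff $\chi$, equal to 1 near $p_0$, which depend only on the system and have the following property for small enough $\rho_0$. Let $\tilde x_i$ be the projection of $\chi x_i$ onto the $u$-frequencies*

$$|\xi|\le\lambda:=r\varepsilon^{-5}\rho^{-2}.$$

*Then $\|\chi x_i-\tilde x_i\|\le Ce_i$.*

*Proof.* There is nothing to prove if $\ell=0$. Otherwise, choose $\ell$ pairs from $\mathcal Y_0$ whose brackets form a basis of $\mathcal D_{p_0}$. Complete $f$ to coordinates $(f,u)$ in which the $j$th bracket equals $\partial/\partial u_j$ at $p_0$. The frequencies $|\xi|>\lambda$ are covered by the cones

$$\Gamma_j=\{\xi:\ |\xi|>\lambda,\ |\xi_j|=\max_a|\xi_a|\},$$

so it suffices to treat one cone. Let $(Y,Y')$ be the $j$th pair, and drop the index $i$.

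*Step 1: averaging the filter.* Let $F$ be the filter of Lemma 3 for $A_s$ and $V$. Fix a smooth probability density $\varphi$ supported in $(-1,1)$, and define the self-adjoint operator

$$\Theta=\int\varphi(\tau)\,B_{-\rho\tau}FB_{\rho\tau}\,\mathrm d\tau .$$

Lemma 3, applied to each $B_tx$ and combined with (5), gives

$$\|x-\Theta x\|\le Ce. \tag{6}$$

Let $c_{s,t}=e^{tY'}\circ e^{sY}\circ e^{-tY'}\circ e^{-sY}$. Since $B_{-t}A_sB_t=A_sU(c_{s,t})$,

$$\Theta=\int m(s)A_sK_s\,\mathrm ds,\qquad K_s=\int\varphi(\tau)\,U(c_{s,\rho\tau})\,\mathrm d\tau . \tag{7}$$

*Step 2: the operator $K_s$ suppresses the cone.* Near $p_0$, the map $c_{s,t}$ preserves $f$, because $\alpha(Y)$ and $\alpha(Y')$ are constant. It is the identity when $s=0$ or $t=0$. Hence

$$c_{s,t}(f,u)=\big(f,\ u+st\,\gamma(s,t,f,u)\big)$$

for a smooth function $\gamma$. Up to sign, $\gamma(0,0,p_0)$ is the bracket $[Y,Y'](p_0)$, which is the $j$th unit vector.

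Let $\chi_1$ be any fixed smooth function supported close to $p_0$. Let $h\in L^2(\mathbb R^D)$ have its Fourier transform in $u$ supported in $\Gamma_j$, and write $h=\int\hat h(f,\xi)e^{\mathrm i\xi\cdot u}\,\mathrm d\xi$. Then

$$K_s(\chi_1h)(f,u)=\int b(f,u,\xi)\,\hat h(f,\xi)\,e^{\mathrm i\xi\cdot u}\,\mathrm d\xi,\qquad b=\int a(\tau,f,u)\,e^{\mathrm is\rho|\xi|\Phi}\,\mathrm d\tau,$$

where $\Phi=\tau\,\gamma(s,\rho\tau,f,u)\cdot\xi/|\xi|$. The amplitude $a$ is the product of $\varphi$, the square root of the Jacobian, and $\chi_1\circ c_{s,\rho\tau}$. It has compact support. The derivatives of $a$ and $\Phi$ in $(\tau,u)$ are bounded uniformly in $s$, $\rho$ and $\xi$.

On $\Gamma_j$ we have $|\xi_j|\ge|\xi|/\sqrt\ell$. If $\rho_0$ and the support of $\chi_1$ are small, it follows that $|\partial_\tau\Phi|\ge1/(2\sqrt\ell)$ on the support of $a$. Each $u$-derivative of $b$ costs at most a factor $C(1+|s|\rho|\xi|)$, while each integration by parts in $\tau$ gains a factor $C/(|s|\rho|\xi|)$. Therefore

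$$|\partial_u^\beta b|\le C\,\Delta(s)\quad\text{for }|\beta|\le\ell+1,\qquad \Delta(s):=\min\Big(1,\frac1{|s|\rho\lambda}\Big).$$

Write $b=\int\hat b(f,\zeta,\xi)e^{\mathrm i\zeta\cdot u}\,\mathrm d\zeta$. The derivative bounds give $|\hat b|\le C\Delta(s)(1+|\zeta|)^{-\ell-1}$. For each $\zeta$, the corresponding operator is a Fourier multiplier followed by multiplication by $e^{\mathrm i\zeta\cdot u}$. Plancherel's theorem and integration over $\zeta$ give

$$\|K_s(\chi_1h)\|\le C\Delta(s)\|h\| .$$

Since $\int\Delta^2\,\mathrm ds=4/(\rho\lambda)$, equations (4) and (7) and the Cauchy–Schwarz inequality yield

$$\|\Theta(\chi_1h)\|\le C\sqrt{\frac r{\varepsilon^3\rho^2\lambda}}\;\|h\|=C\varepsilon\|h\| . \tag{8}$$

*Step 3: conclusion.* Take $h$ to be the projection of $\chi x$ onto $\Gamma_j$. Take $\chi_1$ to be $\chi$ divided by the density of the volume measure in the chart. By (6) and (8),

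$$\|h\|^2=\langle x,\chi_1h\rangle_{\mathcal M}=\langle x-\Theta x,\chi_1h\rangle_{\mathcal M}+\langle x,\Theta(\chi_1h)\rangle_{\mathcal M}\le Ce\,\|h\| .$$

Hence $\|h\|\le Ce$. ∎

### Proof of Theorems 1(a) and 2

Here $\ell\ge1$. Apply Lemma 4 at any point for Theorem 1(a), and at the given point for Theorem 2. Fix a closed box $Q$ in the interior of $\{\chi=1\}$.

For a suitable $C$, a shift of length $C/R$ in $u_1$ moves every point of $Q$ by a distance of at least $1/R$. We may assume that $R$ is large enough for the shifted box to stay in $\{\chi=1\}$, since otherwise the claim is trivial.

The shift changes $\tilde x_i$ by at most $C\lambda/R$ in norm. Integrating (2) over $Q$ therefore gives

$$\delta n\le C\sum_i(e_i+\lambda/R)^2\le Cn\,(\varepsilon^2+\lambda^2/R^2).$$

If $\varepsilon^2\le c\delta$ with $c$ small, then $R\le C\lambda/\sqrt\delta\le C_\varepsilon r/v^2$. ∎

The constructions for Theorem 1(b) and (c) are given in Section S2.

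### Proof of Theorem 3

Cover $\mathcal M$ by finitely many boxes $Q$ as above. Choose $\rho_0$ small enough for all of them, and so that $d$ moves of duration at most $\rho$ starting in $Q$ remain in $\{\chi=1\}$.

For $j\le d$, let $F_j$ be the filter for the flow of $X_j$ and the space $V_i$, with kernel $m_j$ and index set $\Lambda_j$. Take $Y=Y'=X_j$ in (5). Then $B_t$ commutes with $F_j$, so Lemma 3 gives $\|x_i-F_jx_i\|\le Ce_i$. The filters are contractions, and thus

$$\|x_i-F_1\cdots F_dx_i\|\le Ce_i .$$

On $Q$, the filtered function depends only on the values of $x_i$ in $\{\chi=1\}$. Replacing these values by those of $\tilde x_i$ costs at most $Ce_i$, by Lemma 4 and contractivity. So $x_i$ is within $Ce_i$, in $L^2(Q)$, of

$$y_i(f,u)=\int_{\mathbb R^d}\prod_jm_j(s_j)\;\mathcal J(s,f,u)^{1/2}\;\tilde x_i\big(f+s,\ u'(s,f,u)\big)\,\mathrm ds .$$

Here $(f+s,u')$ is the image of $(f,u)$ under $e^{s_dX_d}\circ\dots\circ e^{s_1X_1}$, and $\mathcal J$ is the Jacobian of this map. If $d=0$, we simply have $y_i=\tilde x_i$.

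Expand each $m_j$ using (3), and substitute $f'=f+s$. This gives

$$y_i=\sum_{\mathbf b\in\Lambda_1\times\dots\times\Lambda_d}c_{\mathbf b}(f,u)\,e^{\mathrm i\mathbf b\cdot f/\rho},$$

$$c_{\mathbf b}(f,u)=\int e^{-\mathrm i\mathbf b\cdot f'/\rho}\;\Psi(f'-f,f,u)\;\tilde x_i\big(f',\ u'(f'-f,f,u)\big)\,\mathrm df',$$

where $\Psi=\mathcal J^{1/2}\prod_j\rho^{-1}\psi(s_j/\rho)$. There are at most $C_\varepsilon r^d$ terms.

The point $(f,u)$ enters $c_{\mathbf b}$ only through $\Psi$ and through the second argument of $\tilde x_i$. In that argument $\tilde x_i$ is band-limited, so the Cauchy–Schwarz inequality in $\xi$ gives

$$\sup_u\big(|\tilde x_i(f',u)|+|\nabla_u\tilde x_i(f',u)|\big)\le C\lambda^{1+\ell/2}\|\tilde x_i(f',\cdot)\| .$$

Integrating over $f'$ bounds $c_{\mathbf b}$ and its Lipschitz constant by $C_\varepsilon r^{1+\ell/2}$. The error bound follows from $\sum_ie_i^2\le4\varepsilon^2n$. ∎

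### Proof of Theorem 4

Apply Lemma 1 to a uniformly random translation. With $E_{\mathbf k}(p)=e^{2\pi\mathrm i\mathbf k\cdot p}$, orthogonality of characters gives

$$\sum_{\mathbf k}|\hat x_i(\mathbf k)|^2\operatorname{dist}(E_{\mathbf k},V_i)^2\le e_i^2,\qquad \sum_{\mathbf k}\big(1-\operatorname{dist}(E_{\mathbf k},V_i)^2\big)=\dim V_i\le r .$$

Retain the modes whose squared distance from $V_i$ is at most $1/2$. There are at most $2r$ of them. The other modes carry power at most $2e_i^2$, whose average is at most $8\varepsilon^2$.

For the second claim, average (2) over pairs that differ by a fixed translation of length $1/R$. Modes with $|\mathbf k|<\sqrt\delta R/(4\pi)$ contribute at most $\delta/4$ per neuron. Discarded modes contribute at most $32\varepsilon^2\le\delta/4$ on average. Any mode contributes at most four times its power, so the retained high modes have average power at least $\delta/8$.

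No neuron has power above 1. At least $\delta n/16$ neurons therefore have power at least $\delta/16$ in their retained high modes, of which there are at most $2r$. ∎

## Supplementary Material

### S1. Rank of dense networks

We approximate the expected output by a polynomial, as Livni et al. (2014) do for deterministic sigmoidal networks. In this section, constants depend only on $G$. Say that a polynomial has *size* $s$ if its degree is at most $s$ and the absolute values of its coefficients sum to at most $e^s$.

**Claim.** *Let $s\ge K_0$ be a sufficiently large integer, and let $P$ have size $s$. For each input and step there is a polynomial $P'$ of size $s^{11}$ such that*

$$|\mathbb EP(\mathbf z_{t+1})-\mathbb EP'(\mathbf z_t)|\le e^{-s}$$

*for every starting position.*

*Proof.* Within each sampled block, reduce $P$ using $z_i^2=z_i$ and $z_iz_j=0$ for $i\ne j$. This does not increase its size. The blocks are sampled independently, so the conditional mean of $P(\mathbf z_{t+1})$ is now $P(\pi(\mathbf h_t))$, where $\pi$ is the block-wise softmax.

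The softmax is holomorphic, and bounded by 2, where all currents have imaginary part at most 1 in modulus. Put $K=s^6$. Bernstein's estimate (Trefethen, 2013, Theorem 8.1), applied in each variable, bounds its Chebyshev coefficients of total degree $j$ on the cube $|h|_\infty\le K$ by $C(1+1/K)^{-j}$.

Truncating at degree $Ks^2$ in each variable therefore gives a polynomial $\Pi$ within $e^{-4s}$ of $\pi$ on the cube. The Chebyshev polynomial of degree $j$ is at most $(2|y|)^j$ in modulus for $|y|\ge1$. Outside the cube we thus have $|\Pi(h)|\le\exp(Cs^2|h|_\infty)$.

Define $P'(\mathbf z)=P(\Pi(\mathbf W_t\mathbf z+\mathbf b_t))$, and let $H=\max_i|h_{t,i}|$. When $H\le K$, the error is at most

$$e^s\big((1+e^{-4s})^s-1\big)\le e^{-2s}.$$

When $H>K$, the error is at most $\exp(Cs^3H)$. Since $N\le e^s$, the assumption on the currents gives

$$\mathbb P(H>y)\le e^{s-y^2/s^2}\le e^{s-s^4y}\qquad(y\ge K).$$

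This event therefore contributes at most $e^{-2s}$ to the mean error.

Finally, $P'$ has degree at most $Gs^9$. The Chebyshev polynomial of degree $j$ has absolute coefficient sum at most $3^j$, and each current has absolute coefficient sum at most $e^{Cs}$. The absolute coefficient sum of $P'$ is hence at most $\exp(Cs^{10})$. ∎

Start from $P=z_i$ at time $T$, with $s$ of order $K_0+\log(T/\varepsilon)$, and apply the claim backwards $T$ times. For every input, the expected output is then uniformly within $\varepsilon$ of a polynomial in $\mathbf z(p)$ of degree at most $q=s^{11^T}$. These polynomials form a space of dimension at most $(N+1)^q\le\exp((\log N)^A)$. This completes the proof of Lemma 1. ∎

### S2. Constructions

**The torus.** Identify $\mathcal M$ with $\mathbb R^D/\mathbb Z^D$. Its metric is comparable to the flat one. Following Rahimi and Recht (2007), draw $m$ wave vectors independently and uniformly from $\{1,\dots,\lceil CR\rceil\}^D$. Give each a pair of neurons $(\cos\phi,\sin\phi)$, with $\phi=2\pi\mathbf k\cdot p$.

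If $\operatorname{dist}(p,q)\ge1/R$, some coordinate of $p-q$ is at least $c/R$ from an integer. For large enough $C$, summing a geometric series gives $\mathbb E\cos(2\pi\mathbf k\cdot(p-q))\le1/4$.

The sample mean of these cosines is $O(R)$-Lipschitz in $p-q$. Apply Hoeffding's inequality on a sufficiently fine net of $O(R^D)$ such differences. Some choice with $m=O(\log R)$ then has sample mean at most $1/2$ for all of these pairs. This gives (2) with $n=2m$ and $\delta=1/2$.

A move rotates each pair through an angle determined by the input. This is an exact linear update. It is also a bounded-gain update with $G=2$, taking $\mathbf W$ to be the identity and $\sigma$ the rotation followed by clipping to $[-1,1]$.

For a dense network, let the code neurons be logistic functions of $\eta\cos\phi$ and $\eta\sin\phi$, for a small $\eta>0$. Each is one output of a two-neuron softmax block. Their activities satisfy

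$$4(z-\tfrac12)=\eta(\cos\phi,\sin\phi)+O(\eta^3).$$

Rotating this vector supplies the next currents, which are at most 1 in size. The error over $k_0$ moves is $O(\eta^3)$, while the separation is of order $\eta^2$. Hence $\varepsilon^2/\delta=O(\eta^4)$, which proves Theorem 1(b).

**The sphere.** Take an orthonormal basis of the real spherical harmonics of odd degree $j$, so that $n=N=2j+1$. Rotations act on this code linearly and exactly. For points at angle $\theta$, the addition formula gives

$$|\mathbf x(p)-\mathbf x(q)|^2=2n\big(1-P_j(\cos\theta)\big),$$

where $P_j$ is the Legendre polynomial.

Bernstein's inequality states that $|P_j(\cos\theta)|\le\sqrt{2/(\pi j\sin\theta)}$ (Szegő, 1975, Theorem 7.3.3). It bounds $P_j(\cos\theta)$ by $\sqrt{2/\pi}<4/5$ for $\pi/(2j)\le\theta\le\pi-\pi/(2j)$.

The function $P_j(\cos\theta)$ is a convex combination of $\cos(a\theta)$ with $0\le a\le j$, so it is nonnegative for $\theta\le\pi/(2j)$. Since $j$ is odd, it is nonpositive for $\theta\ge\pi-\pi/(2j)$.

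Thus (2) holds with $R=2j/\pi$ and $\delta=2/5$, which proves Theorem 1(c). ∎
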